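# The Query Complexity of Active Learning for Every Abstention Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of a smooth decision boundary from a labeler who may flip labels or abstain. Yan, Chaudhuri and Javidi bounded the query complexity in two cases: when abstentions are treated as lost labels, and when the response rate changes noticeably at every scale. Both bounds equal the cost of one threshold times the number of lines in a grid. We determine the query complexity, up to logarithmic factors and a constant in the accuracy, for every abstention profile specified to within a factor two in distance. Between the two known cases the product rule can fail by polynomial factors. An optimal learner then locates the boundary once, far more precisely than required, and follows it. Our main result is the matching lower bound. We also prove that this gain requires polynomially many rounds of queries.

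## 1 Introduction

An active learner chooses the instances whose labels it wants to see. An imperfect labeler may answer incorrectly or decline to answer, and both are more likely near the decision boundary. Abstentions therefore carry information about where the boundary is.

Yan, Chaudhuri and Javidi [16] quantified this for $\gamma$-smooth boundaries in $[0,1]^d$. Suppose that at distance $t$ from the boundary the labeler answers with probability at least $f(t)$, and its labels have bias of order at least $t^\beta$. Put $\rho=(d-1)/\gamma$. Their algorithm reaches error $O(\epsilon)$ with $\tilde O(\epsilon^{-2\beta-\rho}/f(\epsilon))$ queries. If the response rate equals $f(t)$ and $f(\frac23t)\le(1-c)f(t)$ for every $t$, the bound improves to $\tilde O(\epsilon^{-\rho}/f(\epsilon))$.

This leaves two questions. How much of the improvement survives when the growth condition on $f$ fails, for instance when $f$ has plateaus? And is it still optimal to learn a threshold on each of about $\epsilon^{-\rho}$ vertical lines and then interpolate, as their algorithm does?

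In this work we answer both. For every nondecreasing $f$ we define an explicit quantity $\Lambda_d(\epsilon)$ and prove that about $\Lambda_d(\epsilon)$ queries are necessary, even if $f$ is known. One algorithm, which knows neither $f$ nor $\beta$, attains this bound for all $f$.

For example, relax the growth condition to $f(\frac23t^{1+\lambda})\le(1-c)f(t)$. The worst-case query complexity becomes $\tilde\Theta(\epsilon^{-E}/f(\epsilon))$, where

$$E=\min\Big\{2\beta+\rho,\ \max\Big\{\rho+\frac\lambda\gamma,\ \mu\Big\}\Big\},\qquad \mu=\min\Big\{\lambda,\ \frac{2\beta(1+\lambda)}{1+2\beta}\Big\}.\tag{1}$$

The two bounds of [16] are the cases $\lambda=0$ and $\lambda\to\infty$. Working line by line gives at best the exponent $\rho+\min\{\lambda,2\beta\}$. This is strictly worse whenever $d\ge2$, $\gamma>1$ and $0<\lambda\le2\beta$.

A second example is a labeler who abstains exactly within distance $\epsilon^3$ of the boundary, with $\beta=1$. Learning a threshold takes $\tilde\Theta(\epsilon^{-2})$ queries, as it does with no abstentions at all. For a $2$-smooth surface in three dimensions, the line-by-line approach needs $\tilde\Omega(\epsilon^{-3})$ queries. Yet the true complexity is again $\tilde\Theta(\epsilon^{-2})$, and attaining it takes $\tilde\Omega(\epsilon^{-1/2})$ rounds. Abstentions that are useless for one threshold can make a whole surface as cheap as one threshold.

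### 1.1 Related work

The model comes from [15, 16]. The reduction to line searches is due to Castro and Nowak [4], who proved it nearly optimal without abstention. Locatelli, Carpentier and Kpotufe [13] made it adaptive to the smoothness. Recent work on informative abstention treats Fisher-information designs [14] and binary search with deterministic abstention near the boundary [7]. To our knowledge, no earlier work gives the complexity between the two regimes of [16].

Our one-dimensional problem is related to unimodal bandits [6]. The cost of searching for a narrow feature also appears, as an inverse "energy", in the change-point bounds of Graf and Thuot [8]. Following a curve is an old idea, used in predictor–corrector methods [1] and in fault-line estimation [10, 11]. Our contribution is to determine when following is optimal and what it costs.

The lower bound uses Assouad's method and, as in [4, 16], places the boundary near a face of the cube. It also uses an unpredictable path in the sense of [2], built from independent dyadic scales in the spirit of [9]. Bubeck and Mikulincer [3] used such paths for lower bounds in optimization.

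## 2 Settings

**Notation.** Write $x=(\tilde x,y)\in[0,1]^{d-1}\times[0,1]$. A *line* is a set on which $\tilde x$ is fixed. A *scale* is one of $1,\frac12,\frac14,\dots$. The letters $\epsilon,r,s$ denote scales, including in sums and extrema, unless stated otherwise. We set $1/0=\infty$. Constants depend only on $d,K,\gamma$, except in Section 4.3. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithms of their argument, $1/\epsilon$ and $1/\delta$.

**Definition.** Let $\gamma\ge1$, $K>0$ and $m=\lfloor\gamma\rfloor$. The class $\Sigma(K,\gamma)$ consists of the $m$ times continuously differentiable $g:[0,1]^{d-1}\to[0,1]$ whose degree-$m$ Taylor polynomial at any $\tilde x$ has error at most $K\|\tilde x'-\tilde x\|^\gamma$ at every $\tilde x'$.

The true label of $x$ is $\mathbf 1[y>g^*(\tilde x)]$ for an unknown $g^*\in\Sigma(K,\gamma)$. When $d=1$, $g^*$ is a threshold in $[0,1]$. Each query returns a fresh response $Y\in\{0,1,\perp\}$, where $\perp$ is an abstention. Put

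$$p_j(x)=P(Y=j\mid x),\qquad a(x)=p_0(x)+p_1(x),\qquad \Delta(x)=|y-g^*(\tilde x)|.$$

The error of an output $\hat g$ is $\int|\hat g-g^*|$. An algorithm *learns a class to a given error with $n$ queries* if, on every member of the class, with probability at least $9/10$ it stops within $n$ queries and attains that error. The learner knows $K$ and $\gamma$.

### 2.1 Conditions

Let $f:[0,\infty)\to[0,1]$ be nondecreasing, $C\in[0,1]$ and $\beta\ge0$. We call $f$ the *profile*.

**Condition 1.** On each line, $a$ is nonincreasing in $y$ on $[0,g^*(\tilde x)]$ and nondecreasing on $[g^*(\tilde x),1]$. A returned label is wrong with probability at most $\frac12$.

We call the labeler *symmetric* if on each line $a$ is a nondecreasing function of $\Delta$. Condition 1 with symmetry is exactly the first condition of [16].

**Condition 2.** We have $a(x)\ge f(\Delta(x))$, and a returned label is wrong with probability at most $\frac12(1-C\Delta(x)^\beta)$.

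This is the second condition of [16].

**Condition 3.** We have $a(x)\le f(2\Delta(x))$.

Thus $f$ describes the labeler to within a factor two in distance. Nothing is assumed about the growth of $f$. Let $\mathcal L=\mathcal L(f,C,\beta)$ be the class of boundaries and labelers satisfying Conditions 1–3, and let $\mathcal L_{\rm sym}$ be its symmetric part.

Put $\sigma(p)=\arcsin\sqrt p$ and $\psi=\sigma\circ f$. The *information at scale $s$* is

$$J(s)=\big(\psi(s)-\psi(s/2)\big)^2+C^2f(s)s^{2\beta}.$$

The first term comes from abstentions and the second from labels. Since $\sigma(p)\le\frac\pi2\sqrt p$, we have $J(s)\le4f(s)\le4$.

## 3 Learning one-dimensional thresholds

Suppose the threshold is known to within $r$. To use the information at a scale $s\le r$, the learner tries about $r/s$ positions, each about $1/J(s)$ times. This suggests the quantities

$$T(r)=\min_{s\le r}\frac{r/s}{J(s)},\qquad \Lambda_1(\epsilon)=\max_{r\ge\epsilon}T(r).$$

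### 3.1 Algorithm

We state the procedures for a general line $\tilde x$, since Section 4 reuses them. Let $\delta\in(0,1)$ be the confidence parameter and $\ell_k=\ln(12k^2/\delta)$.

**Procedure Scan$(\tilde x,I,s,n)$.**

1. For each $y\in\frac s4\mathbb Z\cap[0,1]$ within distance $2s$ of the interval $I$, make a batch of $n$ queries at $(\tilde x,y)$.
2. For each of the probabilities $a,p_0,p_1$ at $y$, form the interval $\sigma(\hat p)\pm\sqrt{\ell_k/n}$. Here $\hat p$ is the empirical frequency and $k$ is the index of the batch in the whole run. One probability *beats* another if its interval lies strictly above the other's.
3. Mark $y$ *low* if $p_0(y)$ beats $p_1(y)$, or if $a(y)$ beats $a(y')$ for some $y'>y$. Mark $y$ *high* if $p_1(y)$ beats $p_0(y)$, or if $a(y)$ beats $a(y')$ for some $y'<y$.
4. Return the interval from the largest low point (0 if none) to the smallest high point (1 if none). If these are out of order, return $[0,1]$.

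**Procedure Locate$(\tilde x,s,N)$**, for $N$ a power of two. Start with $I=[0,1]$. For $r=1,\frac12,\dots,s$:

1. Run Scan$(\tilde x,I,s',Ns'/r)$ for every scale $s'\in[r/N,r]$.
2. Replace $I$ by the shortest interval returned, and fail if $|I|>3r$.

At the end, return the midpoint of $I$.

**Algorithm 1.** For $N=2,4,8,\dots$, run Locate with $s=\epsilon$. Output the first value returned.

### 3.2 Analysis

**Theorem 1.** *Under Condition 1, the following holds with probability at least $1-\delta$. If Algorithm 1 stops, its error is at most $2\epsilon$. If Conditions 2 and 3 also hold, it stops within $\tilde O(\Lambda_1(\epsilon))$ queries.*

### 3.3 Lower Bounds

In all our lower bounds, $N$ is finite and the algorithm may know $f$, $C$ and $\beta$.

**Theorem 2.** *Let $d\ge1$ and $2\le N\le T(r)$. Learning $\mathcal L_{\rm sym}$ to error $r/8$ takes $\Omega(N/\ln^2N)$ queries. In particular, the same bound holds for error $\epsilon/8$ whenever $2\le N\le\Lambda_1(\epsilon)$.*

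### 3.4 Remarks

Without Condition 3, our upper bounds hold with the first term of $J$ deleted. This recovers the label-based rates of [16].

Some slack in Condition 3 is needed for the general lower bounds. If the learner knows that $a=\Delta^4$ exactly, it can estimate a threshold from $a(0)-a(1)$ with $O(\epsilon^{-2})$ queries, although $\Lambda_1(\epsilon)\asymp\epsilon^{-4}$.

## 4 The multidimensional case

Let $d\ge2$. If the boundary is known to within $s$ near a point, smoothness predicts it to within $O(s)$ at horizontal distance $s^{1/\gamma}$. A tour of a grid of spacing $\epsilon^{1/\gamma}$, in steps of this length, has about

$$\nu(s)=\epsilon^{-\rho}(\epsilon/s)^{1/\gamma}$$

steps. Each step costs about $1/J(s)$ queries, and starting the tour costs $\Lambda_1(s)$. We therefore define

$$\Lambda_d(\epsilon)=\min_{s\le\epsilon}\ \max\Big\{\Lambda_1(s),\ \frac{\nu(s)}{J(s)}\Big\}.$$

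### 4.1 Lower bounds

There is a constant $b\in(0,\frac18]$ for which the next two theorems hold for every $f,C,\beta$.

**Theorem 3.** *If $2\le N\le\Lambda_d(\epsilon)$, then learning $\mathcal L$ to error $b\epsilon$ takes $\Omega(N/\ln^4N)$ queries.*

The proof hides one bit at the center of each cell of a grid. Between the edge of the cell and its center, the boundary follows a random path. We cut this path at a random depth and replace all answers beyond the cut by uninformative ones. A learner with too few queries usually cannot detect the replacement.

The same construction shows that algorithms with few lines or few rounds pay about $T(\epsilon)$ per cell. A *round* is a set of queries chosen before any of their answers is seen.

**Theorem 4.** *Let $k\ge1$ be an integer and $2\le N\le T(\epsilon)$. Suppose an algorithm always queries at most $k\epsilon^{-\rho}$ lines, chosen adaptively, or always uses at most $k$ rounds. Then it needs $\Omega(k^{-\gamma}\epsilon^{-\rho}N/\ln^3N)$ queries to learn $\mathcal L_{\rm sym}$ to error $b\epsilon$.*

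### 4.2 Algorithm and Analysis

The *coarse grid* in $[0,1]^{d-1}$ has spacing $w_0=1/(m\lceil\epsilon^{-1/\gamma}\rceil)$. For $s\le\epsilon$, the *fine grid* has spacing $v=w_0/\lceil(\epsilon/s)^{1/\gamma}\rceil\le s^{1/\gamma}$. Traversing the coarse grid in snake order from the origin gives a *tour* of $O(\nu(s))$ steps between neighboring fine points. A *block* is a cube of $(m+1)^{d-1}$ adjacent fine points. Put $B_0=2^{m+1}(2+K(m+1)^\gamma)$.

**Algorithm 2.** For $N=2,4,8,\dots$ and each $s\le\epsilon$ with $\nu(s)\le N$, make the following attempt. Abandon an attempt as soon as any part of it fails.

1. Set $\hat g(\tilde x)=$ Locate$(\tilde x,s,N)$ at each point of the block at the origin.
2. Follow the tour. Whenever it leaves the current block, shift the block one step in that direction. Each new point $z_{m+1}$ then continues a row $z_0,\dots,z_m$ of the old block. Predict
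$$\hat y=\sum_{j=0}^m(-1)^{m-j}\binom{m+1}{j}\hat g(z_j),$$
and run Scan$(z_{m+1},[\hat y-B_0s,\hat y+B_0s],s,\lceil N/\nu(s)\rceil)$. Fail if the returned interval is longer than $3s$. Otherwise let $\hat g(z_{m+1})$ be its midpoint.
3. Partition $[0,1]^{d-1}$ into cubes of side $mw_0$. On each cube, interpolate the coarse values by a polynomial of degree at most $m$ in each variable. Output the result and stop.

**Theorem 5.** *Under Condition 1, the following holds with probability at least $1-\delta$. If Algorithm 2 stops, then $\sup|\hat g-g^*|=O(\epsilon)$. If Conditions 2 and 3 also hold, it stops within $\tilde O(\Lambda_d(\epsilon))$ queries.*

### 4.3 Remarks

For a general profile, the labelers used to prove Theorem 3 need not be symmetric. In the next two theorems they are, so these lower bounds hold under the first two conditions of [16] as stated there. Fix $\beta>0$ and $C>0$, and let $\epsilon$ be sufficiently small. Constants may now also depend on $\alpha,\beta,\lambda,C,c$.

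**Theorem 6 (relaxed growth).** *Let $\lambda\ge0$, and let $E$ be as in (1).*

*(a) If $f(\frac23t^{1+\lambda})\le(1-c)f(t)$ on $(0,1]$ for some $c\in(0,1)$, then $\Lambda_d(\epsilon)=\tilde O(\epsilon^{-E}/f(\epsilon))$.*

*(b) For every $\alpha>0$ there is such an $f$, with $c$ independent of $\epsilon$, satisfying $f(\epsilon)=\epsilon^\alpha$ and $t^\alpha\le f(t)\le t^{\alpha/(1+\lambda)}$ on $[0,1]$, for which learning $\mathcal L_{\rm sym}$ to error $b\epsilon$ takes $\tilde\Omega(\epsilon^{-\alpha-E})$ queries. With $\tilde O(\epsilon^{-\rho})$ lines or polylogarithmically many rounds, it takes $\tilde\Omega(\epsilon^{-\alpha-\rho-\min\{\lambda,2\beta\}})$ queries.*

The next labeler abstains on a band, in the manner of Chow's reject rule [5]. Its lower bound makes no use of the slack in Condition 3.

**Theorem 7 (an abstention band).** *Let $\eta\le\epsilon/4$ be a scale. Consider the labelers that abstain exactly when $\Delta<\eta$ and obey the noise bound of Condition 2. Up to logarithmic factors,*
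$$\min\Big\{\epsilon^{-2\beta-\rho},\ \ \eta^{-\frac{2\beta}{1+2\beta}}+\epsilon^{-\rho}(\epsilon/\eta)^{1/\gamma}\Big\}$$
*queries are sufficient for error $O(\epsilon)$ and necessary for error $b\epsilon$. Theorem 4 holds for these labelers, with $T(\epsilon)\asymp\min\{\epsilon/\eta,\epsilon^{-2\beta}\}$.*

The second example of the introduction is $d=3$, $\gamma=2$, $\beta=1$, $\eta=\epsilon^3$.

## A Proof of query complexities

### A.1 Properties of Scan and Locate

Apply Lemma 5 conditionally on the past. One of the three intervals of batch $k$ misses its target with probability at most $6e^{-\ell_k}=\delta/(2k^2)$. So with probability at least $1-\delta$, every interval in the run is valid. We work on this event throughout Appendix A. The symbol $\ell$ denotes an upper bound on the $\ell_k$ used up to the end of the call in question.

**Lemma 1.** *Under Condition 1, Scan returns an interval containing $\theta=g^*(\tilde x)$. Under Conditions 1–3, if $\theta\in I$ and $n\ge65\ell/J(s)$, this interval has length at most $3s$.*

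*Proof.* If $y>\theta$, Condition 1 gives $p_0(y)\le p_1(y)$ and $a(y)\le a(y')$ for all $y'>y$. So $y$ is not low. Likewise no $y<\theta$ is high. This proves the first claim.

Some queried point $y_0$ is within $s/4$ of $\theta$, and it has $a(y_0)\le f(s/2)$ by Condition 3. If $\theta+s\le1$, some queried point $y$ lies in $[\theta+s,\theta+5s/4]$. Write $p_1(y)=a(y)(1+u)/2$, so that $u\ge Cs^\beta$. Since $\arcsin$ has derivative at least 1,

$$\sigma(a(y))-\sigma(a(y_0))\ge\psi(s)-\psi(s/2),$$
$$\sigma(p_1(y))-\sigma(p_0(y))\ge\sqrt{a(y)/2}\,\big(\sqrt{1+u}-\sqrt{1-u}\big)\ge Cs^\beta\sqrt{f(s)/2}.$$

One of these gaps is at least $\sqrt{J(s)}/2>4\sqrt{\ell/n}$, so $y$ is high. The right endpoint is therefore at most $\theta+5s/4$. This also holds when $\theta+s>1$. The left endpoint is treated in the same way. ∎

**Lemma 2.** *Locate makes at most $41N\log_2(2N)\log_2(2/s)$ queries. Under Condition 1, any value it returns is within $2s$ of $g^*(\tilde x)$. Under Conditions 1–3, it succeeds if $N\ge65\ell\Lambda_1(s)$.*

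*Proof.* Stage $r$ starts with $|I|\le6r$, so each scan costs at most $(24r/s'+17)Ns'/r\le41N$. By Lemma 1, $I$ always contains $g^*(\tilde x)$.

Suppose $N\ge65\ell\Lambda_1(s)$, and let $s'$ attain $T(r)$. Then $Ns'/r\ge65\ell/J(s')\ge1$. So $s'$ is tried, and it yields an interval of length at most $3s'\le3r$. ∎

### A.2 The one-dimensional case

*Proof of Theorem 1.* The error bound follows from Lemma 2. Up to the end of phase $N$, the number of batches is at most the number of queries, which is $O(N\ln N\ln(2/\epsilon))$. So we may take $\ell=O(\ln(N/(\epsilon\delta)))$. The condition $N\ge65\ell\Lambda_1(\epsilon)$ then holds for some $N=\tilde O(\Lambda_1(\epsilon))$. ∎

### A.3 The d-dimensional case

*Proof of Theorem 5.* By Lemmas 1 and 2, every value accepted in an attempt is within $2s\le2\epsilon$ of the truth. On each cube of step 3, $g^*$ is within $O(\epsilon)$ of a Taylor polynomial. Interpolation reproduces that polynomial, and its operator norm for the supremum norm depends only on $m$ and $d$. Hence the output is uniformly within $O(\epsilon)$ of $g^*$.

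Next consider a prediction. On $z_0,\dots,z_{m+1}$, the boundary is within $K(m+1)^\gamma s$ of its Taylor polynomial at $z_0$. The $(m+1)$-st finite difference of that polynomial is zero. The coefficients of this difference have total absolute value $2^{m+1}$, so $|\hat y-g^*(z_{m+1})|\le B_0s$. Errors do not accumulate, because each accepted scan restores accuracy $2s$.

Let $s$ attain $\Lambda_d(\epsilon)$, and suppose $N\ge65\ell\Lambda_d(\epsilon)$. Then $N/\nu(s)\ge65\ell/J(s)\ge1$, so this attempt is made. Step 1 succeeds by Lemma 2 and step 2 by Lemma 1.

Since $\nu(s)\ge s^{-1/\gamma}$, every attempt in phase $N$ has $s\ge N^{-\gamma}$. The phase thus has $O(\ln N)$ attempts, each costing $O(N\ln^2N)$. So $\ell=O(\ln(N/\delta))$, and the algorithm stops by a phase $N=\tilde O(\Lambda_d(\epsilon))$. ∎

*Proof of Theorem 6(a).* Assume $f(\epsilon)>0$. For $r\ge\epsilon$, let $s_0$ be the largest scale at most $\frac23r^{1+\lambda}$. Then

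$$\psi(r)-\psi(s_0)\ge\sqrt{f(r)}-\sqrt{f(s_0)}\ge\tfrac c2\sqrt{f(r)}.$$

There are $O(\ln(2/r))$ scales in $(s_0,r]$. So one of them, $s(r)>\frac23r^{1+\lambda}$, has $1/J(s(r))=\tilde O(1/f(r))$. Also $J(r)\ge C^2f(r)r^{2\beta}$. Hence

$$\Lambda_1(\epsilon)=\tilde O\big(\epsilon^{-\min\{\lambda,2\beta\}}/f(\epsilon)\big).$$

Choosing $s=\epsilon$ in $\Lambda_d$ now gives the exponent $2\beta+\rho$.

Choose instead $s=s(\epsilon)$. Then $\nu(s)/J(s)=\tilde O(\epsilon^{-\rho-\lambda/\gamma}/f(\epsilon))$. For $s\le r\le\epsilon$ we have $f(r)\ge J(s)/4$, so

$$J(s)T(r)=O\big(\min\{r/s,\,r^{-2\beta}\}\big)=O\big(\min\{\epsilon/s,\,s^{-2\beta/(1+2\beta)}\}\big)=O(\epsilon^{-\mu}).$$

Since $\min\{\lambda,2\beta\}\le\mu$, we get $\Lambda_1(s)=\tilde O(\epsilon^{-\mu}/f(\epsilon))$. This gives the exponent $\max\{\rho+\lambda/\gamma,\mu\}$. ∎

## B Proof of lower bounds

We truncate the algorithm after $n$ queries and put $L=\lceil\gamma\log_2N\rceil$, taking $\gamma=1$ if $d=1$. Write $H^2(P,Q)=1-\sum_j\sqrt{P(j)Q(j)}$.

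Let $Q(D,u)$ be the response law that abstains with probability $1-f(D)$ and otherwise returns 1 with probability $(1+u)/2$. Given a function $D(x)\in[0,1]$, *the labeler with distance $D$* responds by $Q(D(x),\pm CD(x)^\beta)$, with the plus sign exactly when $y>g^*(\tilde x)$. It satisfies Conditions 1–3 if $\Delta\le D\le2\Delta$ and $D$ is nondecreasing as $y$ moves away from the boundary on either side.

### B.1 The one-dimensional case

*Proof of Theorem 2.* Let $g^*\equiv U$, with $U$ uniform on $[0,r/2]$. Take $D=\Delta$ for $y\le r$ and $D=y$ for $y>r$. Then $\Delta\le D\le2\Delta$. Points with $y>r$ are farther from the boundary than all other points of their line, so the labeler is symmetric.

Consider a second experiment in which queries with $y\le r$ are answered by $Q(r,0)$. Its transcript is independent of $U$. For any fixed $y$ we have $P(|y-U|<s)\le4s/r$, and $J(s)s/r\le1/N$ for all $s\le r$. By Lemma 6, each query has expected squared Hellinger distance at most

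$$J(r)+L\sum_{2^{-L}r<s\le r}J(s)\frac{4s}r+4\cdot2^{-L}\le\frac{9L^2}N.$$

By Lemma 7, the total variation distance between the experiments is at most

$$3(9nL^2/N)^{1/3}.\tag{2}$$

Error at most $r/8$ implies $|\int\hat g-U|\le r/8$. This has probability at most $\frac12$ in the second experiment. So (2) is at least $0.4$, and $n=\Omega(N/L^2)$. ∎

### B.2 The d-dimensional case

**Proposition 1.** *Let $N\ge2$. Let $r=0$, or let $r<\epsilon$ be a scale with $T(r)\ge N$. Suppose that $\nu(s)/J(s)\ge N$ for all scales $s\in(r,\epsilon]$. Then learning $\mathcal L$ to error $b\epsilon$ takes $\Omega(N/\ln^4N)$ queries. If $r=0$, or if $f$ is constant on $[r/2,\epsilon]$, the same holds for $\mathcal L_{\rm sym}$.*

We first construct the random boundary. Fix three infinitely differentiable functions:

- $\chi:\mathbb R\to[0,1]$ vanishes outside $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$.
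- $\tau:\mathbb R^{d-1}\to[0,2]$ has compact support in $(0,1)^{d-1}$ and equals 2 on $[\frac13,\frac23]^{d-1}$.
- $\phi:\mathbb R^{d-1}\to[-1,1]$ is not identically zero, has integral zero, and is supported in $[\frac13,\frac23]^{d-1}$.

Let $w=1/\lceil\epsilon^{-1/\gamma}\rceil$. Divide $[0,1]^{d-1}$ into $M=w^{-(d-1)}\ge\epsilon^{-\rho}$ cells $w(q+[0,1]^{d-1})$. A point of cell $q$ has *depth* $t(\tilde x)=\tau(\tilde x/w-q)$. Put $\phi_q(\tilde x)=\phi(\tilde x/w-q)$.

Draw uniform signs $\omega_q$ and uniform coefficients $\xi_{q,j,i}\in[0,1]$, all independent. On cell $q$ define

$$Z_q(t)=\frac1L\sum_{j=1}^L2^{-j\gamma}\sum_{i\ge1}\xi_{q,j,i}\,\chi(2^jt-i),\qquad g_0(\tilde x)=\frac\epsilon8+c_0\epsilon\big(Z_q(t(\tilde x))+\omega_q\phi_q(\tilde x)\big).$$

The true boundary is $g^*=g_0+U$, where $U$ is independent and uniform on $[0,r/2]$. If $r=0$, then $U=0$.

**Lemma 3.** *For a small enough constant $c_0>0$, we always have $0\le g_0\le\epsilon/4$ and $g^*\in\Sigma(K,\gamma)$.*

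*Proof.* At most two terms of each inner sum are nonzero. So $0\le Z_q\le2$, and $c_0\le1/24$ gives the range. Since $Z_q(0)=0$, the function $g_0$ equals $\epsilon/8$ near the cell boundaries and is smooth.

Write $g_0=\epsilon/8+c_0(F_0+\frac1L\sum_{j=1}^LF_j)$, where $F_0$ collects the terms $\epsilon\omega_q\phi_q$ and $F_j$ collects level $j$. Put $h_j=w2^{-j}$. Because $\epsilon\le(2w)^\gamma$, the derivatives of $F_j$ of order $k\le m+1$ are $O(h_j^{\gamma-k})$. The degree-$m$ Taylor remainder of $F_j$ at distance $u$ is therefore

$$O\big(\min\{h_j^{\gamma-m-1}u^{m+1},\ h_j^{\gamma-m}u^m\}\big)=O(u^\gamma).$$

Taking $c_0$ small finishes the proof. ∎

Generate the responses from an independent sequence of uniform variables. For $z\ge0$, let $\mathcal F_{q,z}$ be generated by all the randomness, including this sequence and the algorithm's seed, except the $\xi_{q,j,i}$ with $(i-1)2^{-j}\ge z$. It determines $g_0$ outside cell $q$, and at all depths at most $z$ inside it.

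**Lemma 4.** *Let $B_1=2\cdot4^\gamma/c_0$. Suppose $\tilde x$ lies in cell $q$ at depth $z+u$, with $u>0$. For every $y$ and every $s\ge2^{-L}\epsilon$,*

$$P\big(|y-g_0(\tilde x)|<s\ \big|\ \mathcal F_{q,z}\big)\le\pi(s,u):=\min\Big\{1,\frac{B_1Ls}{\epsilon u^\gamma}\Big\}.$$

*Moreover, $\int_0^2\pi(s,u)\,du=O(L^2(s/\epsilon)^{1/\gamma})$.*

*Proof.* If $u<2^{1-L}$, then $\pi(s,u)=1$. Otherwise take the least $j\ge1$ with $2^{-j}\le u/2$. Then $j\le L$ and $2^j\le4/u$.

Let $i$ be an integer nearest to $2^j(z+u)$. Then $(i-1)2^{-j}\ge z+u-\frac32 2^{-j}>z$. So $\xi_{q,j,i}$ is one of the excluded coefficients. It enters $g_0(\tilde x)$ with multiplier $c_0\epsilon2^{-j\gamma}/L$. Conditioning on all other variables proves the first claim.

For the second, put $u_0=(B_1Ls/\epsilon)^{1/\gamma}\ge2^{-L}$. Since $\gamma\ge1$, we have $\pi(s,u)\le\min\{1,u_0/u\}$. Its integral over $[0,2]$ is at most $(L+2)u_0$. ∎

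*Proof of Proposition 1.*

**Step 1: the labeler.** Write $g_0$ for $g_0(\tilde x)$, and note that $0\le g^*\le\epsilon/2$. Use the labeler with distance

$$D(x)=\begin{cases}\Delta(x)&\text{if } g_0-r/2\le y\le g_0+r\quad\text{(near)},\\ y&\text{if } y>\epsilon\quad\text{(far)},\\ \max\{|y-g_0|,\ |y-g_0-r/2|\}&\text{otherwise}\quad\text{(middle)}.\end{cases}$$

Near points have $D\le r$. Middle points have $r<D\le\epsilon$ and $D-r/2\le\Delta\le D$. Far points have $D>\epsilon$ and $D-\epsilon/2\le\Delta\le D$. So $\Delta\le D\le2\Delta$, and $D$ increases away from the boundary. The instance lies in $\mathcal L$.

If $r=0$ or $f$ is constant on $[r/2,\epsilon]$, then $a=f(\Delta)$ for all $y\le\epsilon$. Far points are farther from the boundary than all other points of their line, so in these cases the labeler is symmetric.

Call this experiment $\mathbb P$.

**Step 2: an accurate output recovers the signs.** Let $\hat\omega_q$ be the sign of $\int\hat g\phi_q$, with ties broken arbitrarily. The depth is constant on the support of $\phi_q$, and $\int\phi_q=0$. Thus $\int g^*\phi_q=\omega_qc_0\epsilon\|\phi\|_2^2/M$. Each wrong sign therefore contributes at least $c_0\epsilon\|\phi\|_2^2/M$ to the error.

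Set $b=\min\{\frac18,c_0\|\phi\|_2^2/10\}$. An output of error at most $b\epsilon$ has at least nine tenths of the signs right. So a successful learner satisfies

$$\frac1M\sum_q\mathbb P(\hat\omega_q=\omega_q)\ge0.81.\tag{3}$$

**Step 3: scales up to $r$ are invisible.** If $r>0$, let $\mathbb P'$ be the experiment in which near queries are answered by $Q(r,0)$. Given $g_0$, its transcript is independent of $U$. Apply the calculation leading to (2), conditionally on $g_0$ and with $y-g_0(\tilde x)$ in place of $y$. It gives

$$\mathrm{TV}(\mathbb P,\mathbb P')\le3(9nL^2/N)^{1/3}.\tag{4}$$

If $r=0$, set $\mathbb P'=\mathbb P$. In both cases the response law $P'_x$ of $\mathbb P'$ depends on the boundary only through $g_0(\tilde x)$.

**Step 4: one query beyond a cut.** Let the *blank* response $R_x$ be $Q(\epsilon,0)$ for $y\le\epsilon$, and $Q(y,Cy^\beta)$ for $y>\epsilon$. It does not depend on the boundary, and it equals $P'_x$ at far points.

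At every other point, $P'_x=Q(D',u')$ with $\max\{r,|y-g_0|\}\le D'\le\epsilon$ and $|u'|\le C\epsilon^\beta$. Let $S$ be the set of scales in $(\max\{r,2^{-L}\epsilon\},\epsilon]$. Lemma 6 gives

$$H^2(P'_x,R_x)\le J(\epsilon)+L\sum_{s\in S}J(s)\mathbf 1[|y-g_0|<s]+\mathbf 1[|y-g_0|<2^{-L}\epsilon].$$

By Lemma 4, an $\mathcal F_{q,z}$-measurable query in cell $q$ at depth $z+u>z$ satisfies

$$\mathbb E\big[H^2(P'_x,R_x)\mid\mathcal F_{q,z}\big]\le\kappa(u):=J(\epsilon)+L\sum_{s\in S}J(s)\pi(s,u)+\pi(2^{-L}\epsilon,u).\tag{5}$$

The function $\kappa$ is nonincreasing. By hypothesis, $J(s)(s/\epsilon)^{1/\gamma}\le M/N$ for all $s\in S$, including $s=\epsilon$. Also $|S|\le L$ and $2^{-L/\gamma}\le1/N$. The second part of Lemma 4 yields

$$\int_0^2\kappa(u)\,du=O(L^4M/N).\tag{6}$$

**Step 5: a fixed cut.** Fix a cell $q$ and $z\in[0,1]$. Give a query the *score* $\kappa(t-z)$ if it lies in cell $q$ at depth $t>z$, and score 0 otherwise. Let $\Phi_{q,z}$ be the total score of a run, and put $\vartheta=10^{-6}$. The *halted algorithm* stops and guesses $\hat\omega_q=1$ just before any query that would raise the total above $\vartheta$. Scores depend only on query locations, so this is a valid algorithm.

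Run the halted algorithm in a third experiment. Queries in cell $q$ at depth greater than $z$ receive the blank response, and all others are answered as in $\mathbb P'$. This experiment has two properties.

- Its transcript is independent of $\omega_q$, because $\phi_q$ is supported at depth 2. So the guess is right with probability $\frac12$.
- Its whole transcript is $\mathcal F_{q,z}$-measurable. So (5) applies to every blank query, and the expected sum of squared Hellinger distances to $\mathbb P'$ is at most $\vartheta$.

By Lemma 7, the halted algorithm is right under $\mathbb P'$ with probability at most $\frac12+3\vartheta^{1/3}=0.53$. It agrees with the original algorithm unless $\Phi_{q,z}>\vartheta$. So the original algorithm satisfies

$$\mathbb P'(\hat\omega_q=\omega_q)\le0.53+\mathbb P'(\Phi_{q,z}>\vartheta).\tag{7}$$

**Step 6: a random cut.** On every transcript,

$$\sum_q\int_0^1\Phi_{q,z}\,dz\le n\int_0^2\kappa(u)\,du.$$

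Average (7) over $q$ and $z$, and apply Markov's inequality and (6). Together with (3) and (4), this gives

$$0.81\le0.53+O(nL^4/N)+3(9nL^2/N)^{1/3}.$$

Hence $n=\Omega(N/L^4)$. ∎

*Proof of Theorem 3.* Let $r$ be the largest scale with $T(r)\ge N$, or $r=0$ if there is none. If $r\ge\epsilon$, apply Theorem 2. Otherwise every scale $s\in(r,\epsilon]$ has $\Lambda_1(s)<N\le\Lambda_d(\epsilon)$. This forces $\nu(s)/J(s)\ge N$, and Proposition 1 applies. ∎

*Proof of Theorem 4.* Use the construction above with $r=0$. Inequalities (3), (5) and (7) did not use the hypotheses of Proposition 1 on $T$ and $J$. Now $J(s)s/\epsilon\le1/N$ for all $s\le\epsilon$, so

$$\kappa(u)=O\big(L^3u^{-\gamma}/N\big)\qquad(0<u\le1).$$

*Few lines.* Let $u=1/(10k)$. Call $(q,z)$ *exposed* if some queried line of cell $q$ has depth in $(z,z+u]$. On every transcript, the exposed pairs form a fraction at most $uk\epsilon^{-\rho}/M\le0.1$ of all pairs. For any other pair, $\Phi_{q,z}$ is at most $\kappa(u)$ times the number of queries in cell $q$. Averaging (7) gives

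$$0.81\le0.63+\frac{n\kappa(u)}{M\vartheta},$$

which is the required bound.

*Few rounds.* Repeat Step 5 with a moving cut. In round $j$, give blank responses to the queries of cell $q$ at depth greater than $j/k$. Give every query in cell $q$ the score $\kappa(1/k)$.

In this experiment the queries of round $j$, and the decision where to halt within that round, are $\mathcal F_{q,(j-1)/k}$-measurable. So (5) bounds the expected squared Hellinger distance of each blank query by its score. Since $j/k\le1$, the transcript is still independent of $\omega_q$. Averaging the resulting form of (7) over $q$ gives $0.81\le0.53+n\kappa(1/k)/(M\vartheta)$. ∎

*Proof of Theorem 6(b).* Put $\eta=\epsilon^{1+\lambda}$. Let $f=\epsilon^\alpha$ on $[\eta,\epsilon]$, and $f(t)=\min\{t,1\}^\alpha$ elsewhere. Then $t^\alpha\le f(t)\le t^{\alpha/(1+\lambda)}$ on $[0,1]$. This implies the growth condition with $1-c=(2/3)^{\alpha/(1+\lambda)}$.

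For $s\le\epsilon$ we have $J(s)\le4\epsilon^\alpha$, and $J(s)\le\epsilon^\alpha s^{2\beta}$ if also $s\ge2\eta$. Hence, for $r,s\le\epsilon$,

$$T(r)=\Omega\big(\epsilon^{-\alpha}\min\{r/\eta,r^{-2\beta}\}\big),\qquad \frac{\nu(s)}{J(s)}=\Omega\big(\epsilon^{-\alpha-\rho-\min\{\lambda/\gamma,\,2\beta\}}\big).$$

Proposition 1 with $r=0$ gives the exponent $\alpha+\rho+\min\{\lambda/\gamma,2\beta\}$. This equals $\alpha+E$ if $\lambda=0$.

If $\lambda>0$, also apply it with the largest scale $r\le\min\{\epsilon/2,\eta^{1/(1+2\beta)}\}$. For small $\epsilon$ we have $r\ge2\eta$, so $f$ is constant on $[r/2,\epsilon]$. Here $T(r)=\Omega(\epsilon^{-\alpha}r/\eta)=\Omega(\epsilon^{-\alpha-\mu})$, and $\nu(s)/J(s)\ge\epsilon^{-\alpha-\rho-2\beta}$ for $s\in(r,\epsilon]$. This gives the exponent $\alpha+\min\{\mu,\rho+2\beta\}$.

The larger of the two exponents is $\alpha+E$. The last claim follows from Theorem 4 and the bound on $T(\epsilon)$. ∎

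*Proof of Theorem 7.* Take $f(t)=\mathbf 1[t\ge\eta]$. Then $J(s)=0$ for $s<\eta$, $J(\eta)\asymp1$, and $J(s)=C^2s^{2\beta}$ for $s>\eta$. So $T(r)\asymp\min\{r/\eta,r^{-2\beta}\}$ for $r\ge\eta$, and

$$\Lambda_1(\eta)\asymp A:=\eta^{-2\beta/(1+2\beta)}.$$

The choices $s=\epsilon$ and $s=\eta$ in $\Lambda_d$, with Theorem 5, give the upper bound.

For the lower bound, Proposition 1 with $r=0$ gives $\tilde\Omega(\min\{\nu(\eta),\epsilon^{-\rho-2\beta}\})$. Next let $r$ be the largest scale at most $\eta^{1/(1+2\beta)}$. Then $T(r)\asymp A$, and $r\ge2\eta$ for small $\epsilon$. If $r\ge\epsilon$, Theorem 2 gives $\tilde\Omega(A)$. If $r<\epsilon$, Proposition 1 gives $\tilde\Omega(\min\{A,\epsilon^{-\rho-2\beta}\})$. The larger of the two lower bounds is the one claimed.

In all these constructions, and in that of Theorem 4, $D\ne\Delta$ only where $D\ge\Delta\ge\eta$. So the labelers abstain exactly when $\Delta<\eta$. ∎

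## C Technical lemmas

### C.1 Concentration bounds

**Lemma 5.** *If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $P(|\sigma(\hat p)-\sigma(p)|\ge u)\le2e^{-nu^2}$ for $u>0$.*

*Proof.* By Jensen's inequality, the Bernoulli divergence satisfies

$$\mathrm{KL}(q\|p)\ge-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\ln\cos(\sigma(q)-\sigma(p))\ge(\sigma(q)-\sigma(p))^2.$$

Apply the Chernoff bound $e^{-n\mathrm{KL}(q\|p)}$ to each tail. ∎

### C.2 Bounds of distances among probability distributions

**Lemma 6.** *Let $r$ be a scale, $L\ge1$ an integer, $0\le D\le r$ and $|u|\le Cr^\beta$. Then*

$$H^2\big(Q(D,u),Q(r,0)\big)\le J(r)+L\sum_{2^{-L}r<s\le r}J(s)\mathbf 1[D<s]+\mathbf 1[D<2^{-L}r].$$

*Proof.* Since $H^2\le1$, we may assume $D\ge2^{-L}r$. Using $\frac12(\sqrt{1+u}+\sqrt{1-u})\ge1-u^2$,

$$H^2\le1-\cos\big(\psi(r)-\psi(D)\big)+\sqrt{f(D)f(r)}\,u^2\le\big(\psi(r)-\psi(D)\big)^2+J(r).$$

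By monotonicity, $\psi(r)-\psi(D)\le\sum_{D<s\le r}(\psi(s)-\psi(s/2))$. This sum has at most $L$ terms, and Cauchy–Schwarz finishes the proof. ∎

The last lemma is a weak form of a known chain inequality for Hellinger distance (see [12]). We include a proof.

**Lemma 7.** *Let an algorithm make at most $n$ queries in each of two experiments. Let the response laws depend on the history and on a random parameter that has the same law in both. Let $H_i^2$ be the squared Hellinger distance between the two response laws at query $i$. Then the two joint laws of parameter, seed and transcript are within total variation distance*

$$3\Big(\mathbb E\sum_iH_i^2\Big)^{1/3},$$

*where the expectation may be taken in either experiment.*

*Proof.* Fix the parameter and the seed, so that the algorithm is a finite tree. Call the two laws on its leaves $P$ and $Q$, and put $h=\mathbb E_Q\sum_iH_i^2$. If $h=0$ or $h\ge1$, then $\mathrm{TV}(P,Q)\le3h^{1/3}$ trivially, so suppose $0<h<1$.

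Let $u=h^{2/3}$. Prune each branch just before its running sum of $H_i^2$ would exceed $u$. A tree whose branch sums are all at most $u$ has affinity $\sum\sqrt{PQ}\ge1-u$ between its leaf laws. This follows by induction on the depth, since $(1-H_1^2)(1-u+H_1^2)\ge1-u$. So the pruned laws are within total variation distance $\sqrt{2u}$.

By Markov's inequality, pruning occurs with $Q$-probability at most $h/u$. Every set $F$ of complete transcripts therefore satisfies

$$Q(F)\le P(F)+\sqrt{2u}+h/u\le P(F)+3h^{1/3}.$$

Average over the parameter and the seed, and apply Jensen's inequality. ∎
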